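# The price of low discrepancy for quasi-uniform designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniformity constant of a point sequence in $[0,1]^d$ is the supremum, over its initial segments, of the fill distance divided by the separation radius. Its least possible value is 2. We show that for $d\ge2$ low-discrepancy sequences stay bounded away from this value: a uniformity constant close to 2 forces a discrepancy of order at least $n^{-1/d}$, that of a regular grid. We then quantify the conflict as $d\to\infty$. Discrepancy $n^{-\alpha}$ costs a factor $2^{\alpha+o(1)}$ in fill distance, and no more. The best Euclidean uniformity constant of a low-discrepancy sequence lies between $3.02$ and $4+o(1)$. The value 4 cannot be lowered without an exponential improvement of Minkowski's bound for sphere packings.

AMS subject classifications: Primary 11K38, 65D17; secondary 52C17

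## 1. Introduction

Throughout, $\mathscr X=[0,1]^d$ with $d\ge 2$, and $\|\cdot\|$ is the $\ell_p$ norm for some $p\in[1,\infty]$. Thus $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, $V_d$ for the volume of $B(0,1)$, and $\Delta_d$ for the largest density of a packing of $\mathbb R^d$ by translates of $B(0,1)$.

A design is a set $X_n=\{x_1,\dots,x_n\}$ of distinct points of $\mathscr X$. Its *fill distance*, *separation radius* and *mesh-ratio* are
$$
h(X_n)=\max_{x\in\mathscr X}\min_i\|x-x_i\|,\qquad q(X_n)=\tfrac12\min_{i\ne j}\|x_i-x_j\|,\qquad \mathsf{MR}(X_n)=\frac{h(X_n)}{q(X_n)}.
$$
Its *(star) discrepancy* is
$$
D(X_n)=\sup_{y\in\mathscr X}\Big|\frac{|X_n\cap[0,y]|}{n}-\mathrm{vol}([0,y])\Big|.
$$
We denote by $D^{(1)}(X_n)\le D(X_n)$ the same supremum over the boxes $[0,t]\times[0,1]^{d-1}$, and by $h_n^*$ the least fill distance of an $n$-point design. A sequence $X_\infty=(x_1,x_2,\dots)$ defines nested designs $X_n$. Its *uniformity constant* is $\mathsf{MR}(X_\infty)=\sup_{n\ge2}\mathsf{MR}(X_n)$.

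The mesh-ratio governs the accuracy and stability of scattered data approximation, while the discrepancy governs numerical integration. One would like a single sequence to be good for both. Pronzato and Zhigljavsky [14] proved that $\limsup_n\mathsf{MR}(X_n)\ge2$ for every sequence, so that greedy packing (farthest-point insertion [6]), whose uniformity constant is 2, is optimal. They also noted that on the interval greedy packing behaves like the van der Corput sequence, which has low discrepancy.

In higher dimension, the classical low-discrepancy constructions have fill distance of the optimal order $n^{-1/d}$ [11, Chapter 6], but they need not have bounded mesh-ratio [3]. Dick, Goda, Larcher, Pillichshammer and Suzuki [2] constructed lattice point sets and Kronecker sequences with both low discrepancy and bounded mesh-ratio. Their bounds depend on $d$, and both [2] and [3] leave the dependence on the dimension open. It is remarked in [2] that greedy packing need not give low discrepancy. Our first theorem shows that it never does, and that neither does any sequence with a nearly optimal mesh-ratio.

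**Theorem 1.1.** *There are $\varepsilon,\tau>0$ and $A>1$, depending only on $d\ge2$ and $p$, with the following property. If $\limsup_n\mathsf{MR}(X_n)<2(1+\varepsilon)$, then for every large $N$ there is $n\in[N,AN]$ such that*
$$
D(X_n)\ge D^{(1)}(X_n)>\tau\,n^{-1/d}.
$$

For $d\ge3$ such a sequence is therefore worse than independent random sampling, even in a single coordinate. The value of $\varepsilon$ given by the proof is very small. In high dimension, however, the cost of small discrepancy is substantial.

**Theorem 1.2.** *Let $0\le k\le d-1$ be an integer. If the designs $X_n$, nested or not, satisfy $D(X_n)=o(n^{-k/d})$, then*
$$
\liminf_{n\to\infty}\,nV_d\,h(X_n)^d\ge2^k,\qquad \liminf_{n\to\infty}\mathsf{MR}(X_n)\ge(2^k/\Delta_d)^{1/d}.
$$

The next theorem shows that $2^k$ is correct up to a factor polynomial in $d$, and controls the mesh-ratio at the same time. Put $\kappa=\max\{\sqrt2,2^{k/d}\}$ if $p=2$, and $\kappa=2$ otherwise.

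**Theorem 1.3.** *There are absolute constants $d_0$ and $C$ such that, for all $d\ge d_0$, $p\in[1,\infty]$ and $0\le k\le d-1$, some sequence in $\mathscr X$ satisfies*
$$
D(X_n)=O\big(n^{-(k+1)/d}+n^{-1}\log^d n\big),\qquad \limsup_{n\to\infty}\,nV_d\,h(X_n)^d\le30\,d^2\,2^k,
$$
$$
\mathsf{MR}(X_n)\le2\kappa+C\sqrt{(\log d)/d}\qquad\text{for all }n\ge2 .
$$

The implied constant may depend on $d$. For $k=d-1$ this is a sequence with discrepancy $O(n^{-1}\log^dn)$ and uniformity constant at most $4+o(1)$.

For $0<\alpha\le1$, consider the sequences with $D(X_n)=O(n^{-\beta})$ for all $\beta<\alpha$. The case $\alpha=1$ is that of low discrepancy. Let $H_d(\alpha)$ and $U_d(\alpha)$ be the infima of $\limsup_n h(X_n)/h_n^*$ and of $\mathsf{MR}(X_\infty)$ over this class.

**Corollary 1.4.** *For every $p$ and every $\alpha\in(0,1]$,*
$$
\lim_{d\to\infty}H_d(\alpha)=2^\alpha .
$$
*For the Euclidean norm and $1/2\le\alpha\le1$,*
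$$
2^{0.599+\alpha}\le\liminf_{d\to\infty}U_d(\alpha)\le\limsup_{d\to\infty}U_d(\alpha)\le2^{1+\alpha}.
$$
*Moreover, $U_d(\alpha)\to2^{1+\alpha}$ unless $\limsup_d\Delta_d^{1/d}>1/2$.*

*Proof.* Take $k=\lceil\alpha d\rceil-1$, so that $k/d<\alpha\le(k+1)/d$. Theorem 1.2 applies to the whole class, and the sequence of Theorem 1.3 belongs to it. We have $nV_d(h_n^*)^d\ge1$ by comparing volumes, and $\limsup_n nV_d(h_n^*)^d\le30d^2$ by Theorem 1.3 with $k=0$. This gives the limit of $H_d(\alpha)$.

For the second part, $U_d(\alpha)\ge2^{\alpha-1/d}\Delta_d^{-1/d}$ and $\kappa\le 2^\alpha$. It remains to use the Kabatiansky–Levenshtein bound $\Delta_d\le2^{-(0.599+o(1))d}$ [7]. ∎

So in high dimension every low-discrepancy sequence has a fill distance of at least $2-o(1)$ times the optimum. By contrast, any sequence with Euclidean uniformity constant 2 satisfies $\limsup_n h(X_n)/h_n^*\le2\Delta_d^{1/d}<1.33$ for large $d$. Theorem 1.1 and Corollary 1.4 together also give $\inf_{d\ge2}U_d(1)>2$ for the Euclidean norm.

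We do not determine $\lim_d U_d(\alpha)$ unconditionally. Recent upper bounds on $\Delta_d$, see [17], slightly increase the constant $0.599$. The known lower bounds [5, 8] exceed Minkowski's $2^{-d}$ only by a polynomial factor.

Theorems 1.1 and 1.2 are proved in Sections 2 and 3. Both obstructions come from the boundary of the cube. Section 4 contains the construction that proves Theorem 1.3.

## 2. Proof of Theorem 1.1

Let $t_i$ be the first coordinate of $x_i$, and let $\pi$ be the orthogonal projection onto the facet $F=\{0\}\times[0,1]^{d-1}$. Put $h_n=h(X_n)$ and $\mu_n=2q(X_n)$. The sequence $\mu_n$ is non-increasing. We shall take $\varepsilon\le1$. For all large $n$,
$$
h_n\le(1+\varepsilon)\mu_n,\qquad \tfrac14n^{-1/d}\le\mu_n\le2d\,n^{-1/d}.\tag{2.1}
$$
The first inequality is the hypothesis. The second follows from it and from $n(2h_n)^d\ge1$. For the third, cut $\mathscr X$ into $(\lceil n^{1/d}\rceil-1)^d<n$ equal cubes; one of them contains two design points.

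Let $N$ be large and put $N'=AN$, where the integer $A$ is specified below. Suppose, for a contradiction, that
$$
D^{(1)}(X_n)\le\tau n^{-1/d}\qquad(N\le n\le N').\tag{2.2}
$$
Call an index $i\in(N,N']$ a *jump* if $\mu_{i-1}>(1+\varepsilon)\mu_i$. Since $\mu_N/\mu_{N'}\le8dA^{1/d}$, the number of jumps is bounded independently of $N$. If $i\in(N,N']$ is not a jump, then
$$
h_{i-1}\le(1+\varepsilon)^2\mu_i.\tag{2.3}
$$
Thus $x_i$ lies in an almost deepest hole of $X_{i-1}$. The following lemma says that this requires an older point substantially closer to $F$.

**Lemma 2.1.** *Let $p<\infty$ and $(1+\varepsilon)^{2p}-1\le(\tau/2)^p$. If $i\in(N,N']$ is not a jump and $t_i>\tau\mu_i$, then there is $i'<i$ with*
$$
t_{i'}\le\tfrac34t_i,\qquad\|\pi x_{i'}-\pi x_i\|\le4\mu_i .
$$

*Proof.* By (2.3), there is $i'<i$ with $\|x_{i'}-\pi x_i\|\le(1+\varepsilon)^2\mu_i$. This gives the second inequality. As $\|x_{i'}-x_i\|\ge\mu_i$,
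$$
t_{i'}^p-|t_{i'}-t_i|^p=\|x_{i'}-\pi x_i\|^p-\|x_{i'}-x_i\|^p\le(\tau\mu_i/2)^p<(t_i/2)^p.
$$
The function $t\mapsto t^p-|t-t_i|^p$ is non-decreasing on $[0,\infty)$. At $t=3t_i/4$ it equals $(3^p-1)(t_i/4)^p\ge(t_i/2)^p$. Hence $t_{i'}<3t_i/4$. ∎

*Proof of Theorem 1.1 for $p<\infty$.* Put
$$
L=\Big\lceil\frac{\log(2/\tau)}{\log(4/3)}\Big\rceil,\qquad M=\lceil d\log_2(16d/\tau)\rceil,\qquad A=2^M .
$$
Since $L$ and $M$ grow only logarithmically in $1/\tau$, we can fix $\tau\in(0,1)$ such that
$$
5d\,\tau\,(M+1)\,\big(32d(L+1)\big)^{d-1}<\tfrac12.\tag{2.4}
$$
Then fix $\varepsilon$ as in Lemma 2.1. By (2.1), $2\mu_{N'}\le\tau\mu_N$. For $i\le N'$ write $\bar\mu_i=\mu_{\max\{i,N\}}$, and call $i$ *low* if $t_i\le\tau\bar\mu_i$.

Given $z\in F$, start from an index $i\le N'$ with $\|x_i-z\|\le2\mu_{N'}$. As long as the current index is neither low nor a jump, replace it by the index supplied by Lemma 2.1. The lemma applies: every index visited satisfies $t_i\le2\mu_{N'}\le\tau\mu_N$, so one that is not low exceeds $N$.

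The process stops after at most $L$ steps, because $(3/4)^L\,2\mu_{N'}\le\tau\mu_{N'}$. The values $\bar\mu_i$ do not decrease along the way. The final index therefore satisfies
$$
\|\pi x_i-z\|\le4(L+1)\bar\mu_i .
$$
Consequently $F$ is covered by the $(d-1)$-dimensional cubes of side $8(L+1)\bar\mu_i$ centered at $\pi x_i$, where $i$ runs over the jumps and the low indices.

The cubes belonging to jumps have total measure $O(N^{-(d-1)/d})$. Since $d\ge2$, this is less than $1/2$ for large $N$.

Assign each low index $i$ to the least $n\in\{N,2N,4N,\dots,2^MN\}$ with $n\ge i$. Then $\max\{i,N\}\ge n/2$, so $\bar\mu_i\le4d\,n^{-1/d}$ and $t_i\le4d\,\tau n^{-1/d}$. By (2.2), at most $5d\,\tau n^{1-1/d}$ indices are assigned to $n$. Each of their cubes has measure at most $(32d(L+1))^{d-1}n^{-(1-1/d)}$. By (2.4), the cubes belonging to low indices have total measure less than $1/2$. This is a contradiction, as $F$ has measure 1. ∎

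*Proof of Theorem 1.1 for $p=\infty$.* Put $A=(64d)^d$ and $m=4^d+1$. Fix $\tau\in(0,1/32]$ with $(2d+1)A\tau<3^{-d}/16$, and then $\varepsilon$ with $(1+\varepsilon)^{-2(m+1)}\ge1-\tau$. Write $\mu=\mu_N$. By (2.1), $h_{N'}\le\mu/4$. By (2.1) and (2.2), the set $I=\{i\le N:\mu/2<t_i<\mu\}$ has at least $N^{1-1/d}/16$ elements.

We claim that for each $i\in I$ there is $n\le N'$ such that $\|x_n-x_i\|<\mu$ and either $n$ is a jump or $t_n\le\tau\mu$.

Put $z=\pi x_i$ and $r_l=(1+\varepsilon)^{-2l}t_i$. For $1\le l\le m$, let $n_l$ be the first index with $x_{n_l}\in B(z,r_l)$. As $r_l\ge t_i/2>h_{N'}$, we have $n_l\le N'$. Every point of $B(z,r_l)\cap\mathscr X$ differs from $x_i$ and is within distance $t_i<\mu$ of it, so $n_l>N$.

We may assume that no $n_l$ is a jump. Since $h_{n_l-1}>r_l$, (2.3) gives
$$
\|x_{n_l}-x_i\|\ge\mu_{n_l}>r_{l+1}.
$$
If for some $l$ this distance is attained in the first coordinate, then $t_{n_l}<t_i-r_{l+1}\le\tau\mu$, and the claim holds. Otherwise $r_{l+1}<\|x_{n_l}-z\|\le r_l$ for every $l$. The cube $B(z,t_i)$ then contains $m>4^d$ distinct points at mutual distances greater than $r_{m+1}\ge t_i/2$, which is impossible. The claim follows.

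The points of $X_N$ are at mutual distances at least $\mu$, so one index $n$ serves at most $3^d$ elements of $I$. Hence
$$
|\{n\le N':t_n\le\tau\mu\}|\ge3^{-d}N^{1-1/d}/16-O(1).
$$
By (2.1) and (2.2), the left-hand side is at most $(2d+1)A\tau N^{1-1/d}$. For large $N$ this contradicts the choice of $\tau$. ∎

## 3. Proof of Theorem 1.2

A small ball centered inside a face of codimension $k$ has only the fraction $2^{-k}$ of its volume in the cube. This effect is familiar for coverings by random points [13]. A deterministic design can compensate by placing more points near the face, but the discrepancy hypothesis rules this out.

For $k=0$ the first inequality follows by comparing volumes, so let $k\ge1$. Suppose that $h(X_n)\le\rho_n:=an^{-1/d}$ along a subsequence, for some $a>0$. For $y\in[0,\infty)^k$, let $f(y)$ be the $(d-k)$-dimensional volume of $\{w:\|(y,w)\|\le1\}$. This function is continuous on $[0,1]^k$, vanishes elsewhere, and has integral $2^{-k}V_d$.

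Let $x_i'$ consist of the first $k$ coordinates of $x_i$, and let $\nu_n$ be the measure with mass $(n\rho_n^k)^{-1}$ at each point $x_i'/\rho_n$. The balls $B(x_i,\rho_n)$ cover the face $\{0\}^k\times[0,1]^{d-k}$, so
$$
1\le\sum_{i=1}^n\rho_n^{d-k}f(x_i'/\rho_n)=a^d\int_{[0,1]^k}f\,d\nu_n.
$$
Uniformly in $y\in[0,1]^k$,
$$
|\nu_n([0,y])-\mathrm{vol}([0,y])|\le D(X_n)/\rho_n^k\to0.
$$
Thus the restriction of $\nu_n$ to $[0,1]^k$ converges weakly to Lebesgue measure, and $1\le a^d\,2^{-k}V_d$. This proves the first inequality.

The balls $B(x_i,q(X_n))$ form a packing of a cube of side $1+2q(X_n)\to1$. Repeating it periodically gives $\limsup_n nV_d\,q(X_n)^d\le\Delta_d$. The second inequality follows. ∎

## 4. Construction of quasi-uniform sequences with small discrepancy

Point sets in $\mathbb R^d$ with mesh-ratio $2+o(1)$ can be obtained from lattices [1, 12]. Here we need control at all scales at once, up to the boundary, together with small discrepancy.

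At each scale we take random translates of a lattice, as in the covering argument of Erdős and Rogers [4], and thin them by Matérn's second hard-core rule [10]. The lattices are dilates of an admissible lattice, as in [2, Section 3.1]. The translates are rounded so that every point belongs to the lattice used a bounded number of scales later. The thinning then has bounded memory, and its output is a union of boundedly many lattice cosets. Remaining holes are filled greedily from a finite candidate set, in the spirit of [14, Sections 3.2–3.3]. The main task is to show that these greedy points do not proliferate.

### 4.1 Two auxiliary results

A lattice $\Gamma\subset\mathbb R^d$ is *admissible* if $\inf\{|\gamma_1\cdots\gamma_d|:\gamma\in\Gamma\setminus\{0\}\}>0$. The following result is due to Skriganov [16]; see also [9, Theorem A].

**Theorem 4.1.** *If $\Gamma$ is admissible, there is $c(\Gamma)$ such that every axis-parallel box $R\subset\mathbb R^d$ satisfies*
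$$
\Big||\Gamma\cap R|-\frac{\mathrm{vol}(R)}{\det\Gamma}\Big|\le c(\Gamma)\log^{d-1}(2+\mathrm{vol}(R)).
$$

The canonical embedding of a totally real number field of degree $d$ has dense image in $\mathbb R^d$, and any $d$ linearly independent vectors of this image generate an admissible lattice. We may therefore fix an admissible lattice $\Gamma=T\mathbb Z^d$ with $\|Tx-x\|_\infty\le\frac12\|x\|_\infty$ for all $x$. Its nonzero vectors have norm at least $1/2$, and its fundamental cell $T[-\frac12,\frac12)^d$ lies in $B(0,d)$.

The next lemma bounds the part of a convex body that is blocked by a sparse set of points.

**Lemma 4.2.** *Let $0<\eta\le1$ and $r>0$. Let $K\subset B(w,4r)$ be a convex body with $\mathrm{vol}(K)\ge V_d(1+\eta)^dr^d$. Suppose that every ball of radius $(1+\eta)r$ contains at most $m$ points of a set $P$. Then the set of points of $K$ within distance $r$ of $P$ has volume at most*
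$$
m\,(1+\eta^2/5)^{-d}\,\mathrm{vol}(K).
$$

*Proof.* Put $\theta=\eta/4$ and $K_0=K-w$. Consider the nonempty sets $S_x=K\cap B(x,r)$, $x\in P$. As $\mathrm{vol}(K_0)\ge(1+\eta)^d\,\mathrm{vol}(S_x)$, the Brunn–Minkowski inequality gives
$$
\mathrm{vol}(S_x+\theta K_0)\ge(1+\theta+\theta\eta)^d\,\mathrm{vol}(S_x).
$$
The set $S_x+\theta K_0$ lies in $B(x,(1+\eta)r)$, so no point belongs to more than $m$ of these sets. They all lie in $K+\theta K_0$, which has volume $(1+\theta)^d\,\mathrm{vol}(K)$. Hence
$$
\sum_x\mathrm{vol}(S_x)\le m\Big(1+\frac{\theta\eta}{1+\theta}\Big)^{-d}\mathrm{vol}(K),
$$
and $\theta/(1+\theta)\ge\eta/5$. ∎

### 4.2 Periodic thinning with greedy completion

From now on $d$ exceeds a sufficiently large absolute constant. Define $\eta>0$ by $(1+\eta^2/5)^d=2d^4$. Then $\eta=O(\sqrt{(\log d)/d})$, and in particular $\eta\le1/2$. Put $J=d\lceil5\log_2d\rceil$. For $j\in\mathbb Z$, set
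$$
u_j=4d\cdot2^{-j/d},\qquad r_j=\frac{u_j}{\kappa(1+\eta)},\qquad\delta_j=\frac{u_j}{d^3},\qquad s_j=r_j-\delta_j,\qquad\Lambda_j=10\,u_0\,2^{-\lfloor j/d\rfloor}\,\Gamma .
$$
After level $j$ the fill distance will be at most about $u_j$, and all mutual distances will exceed $s_j$. Note that $u_j/3\le r_j\le u_j$.

The lattices $\Lambda_j$ increase with $j$, and $[\Lambda_{j+J}:\Lambda_j]=2^J$. Distinct points of $\Lambda_j$ are at distance at least $5u_j$. In particular,
$$
\text{a ball of radius }2u_j\text{ contains at most }2^J\text{ points of }\Lambda_{j+J}.\tag{4.1}
$$
At level $j$ we write $[y]$ for the rounding of $y$ to $\Lambda_{j+J}$ by means of the fundamental cell above, suitably scaled. Rounding commutes with translations by $\Lambda_{j+J}$, and
$$
\|[y]-y\|\le20\,u_j\,d^{-5}\cdot d\le\delta_j .
$$
Finally, put
$$
v_j=2^{-k}V_du_j^d,\qquad N_j=\lceil d^2\det\Lambda_j/v_j\rceil .
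$$
The integers $N_j$ are bounded in $j$. As $v_j\le\det\Lambda_j$,
$$
d^2\le N_jv_j/\det\Lambda_j\le d^2+1.\tag{4.2}
$$

**Algorithm 1.** Start from the empty sequence. For $j=0,1,2,\dots$, perform the following steps, where $E_{<j}=E_0\cup\dots\cup E_{j-1}$.

1. Choose $y_1,\dots,y_{N_j}\in\mathbb R^d$ as in Lemma 4.4 below. Put
$$
C_{j,l}=[y_l]+\Lambda_j,\qquad C_j=\bigcup_lC_{j,l},\qquad P_{j,l}=\Lambda_j\cup\bigcup_{0\le i<j}C_i\cup\bigcup_{l'<l}C_{j,l'},
$$
$$
G_j=\bigcup_l\{x\in C_{j,l}:\mathrm{dist}(x,P_{j,l})>s_j\}.
$$
2. Append the points of $G_j\cap\mathscr X$ whose distance from $E_{<j}$ exceeds $s_j$, in the order described in Section 4.4.
3. While some point of $\Lambda_{j+J}\cap\mathscr X$ is at distance greater than $(1+1/d)u_j$ from all points appended so far, append one such point. Let $E_j$ be the set of these *greedy points*.

The following lemma holds for any choice of the shifts $y_l$.

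**Lemma 4.3.** *At the end of level $j$, the design has fill distance at most $(1+2/d)u_j$, and its mutual distances exceed $s_j$. Level 0 produces exactly one point.*

*Proof.* Move a point of $\mathscr X$ into $[\delta_j,1-\delta_j]^d$, changing each coordinate by at most $\delta_j$, and round it. This gives a point of $\Lambda_{j+J}\cap\mathscr X$ within distance $(d+1)\delta_j\le u_j/d$ of the original one. Step 3 then gives the bound on the fill distance.

Two points of $G_j$ in the same coset $C_{j,l}$ are at distance at least $5u_j$. All other pairs involving a point of level $j$ are at distance greater than $s_j$, by the definitions in steps 1–3. Since $s_j$ decreases, the separation bound follows by induction.

Finally, $s_0>d\ge\mathrm{diam}\,\mathscr X$, so level 0 produces at most one point, and step 3 ensures that it produces one. ∎

Both $C_i$ and $E_i$ lie in $\Lambda_{i+J}$. Therefore
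$$
C_i\cup E_i\subset\Lambda_j\qquad\text{for }i\le j-J.\tag{4.3}
$$
This is the bounded memory mentioned above. It has two consequences. First, $P_{j,l}$ and $G_j$ are invariant under translation by $\Lambda_{j-J}$. Second, all earlier greedy points lie in $P_{j,l}$, except possibly those of
$$
E_j'=\bigcup_{i\ge0,\ j-J<i<j}E_i .
$$

### 4.3 The number of greedy points

A *test set* of level $j$ is a set
$$
K(w,\sigma)=\{y\in B(w,u_j):\sigma_i(y_i-w_i)\ge0\text{ for }i=1,\dots,d\},
$$
where $w\in\Lambda_{j+J}$ and $\sigma\in\{-1,0,1\}^d$ has exactly $k$ nonzero entries. (Here the subscript $i$ denotes a coordinate.) Test sets are counted by their labels $(w,\sigma)$. Each is convex and has volume $v_j$. Since $\kappa\ge2^{k/d}$,
$$
v_j\ge V_d(u_j/\kappa)^d=V_d(1+\eta)^dr_j^d.\tag{4.4}
$$
For a test set $K$, let $W_l(K)$ be the set of points of $K$ at distance greater than $r_j$ from $P_{j,l}\cup E_{<j}$. We say that $K$ is *missed* if, for every $l$, the coset $y_l+\Lambda_j$ is disjoint from $W_l(K)$.

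**Lemma 4.4.** *The shifts can be chosen so that, at every level $j$:*

*(i) every ball of radius $u_j/\kappa$ contains at most $6d^2$ points of $C_j$;*

*(ii) at most $|E_j'|/(2J)$ test sets are missed.*

*Proof.* Suppose that the earlier levels have been constructed and satisfy (i). Take $y_1,\dots,y_{N_j}$ independent and uniform modulo $\Lambda_j$.

*Property (i).* For a fixed $w$, let $Z$ be the number of $l$ such that $y_l+\Lambda_j$ meets $B(w,u_j/\kappa+2\delta_j)$. This is a binomial variable. By (4.2) and (4.4), its mean is at most $(1+4/d^3)^d(d^2+1)\le2d^2$. Hence
$$
\Pr(Z\ge6d^2)\le e^{-6d^2}\,\mathbb E e^Z\le e^{-6d^2+2(e-1)d^2}\le e^{-2d^2}.
$$
A ball $B(x,u_j/\kappa)$ contains at most one point of each $C_{j,l}$. If it contains one, then $y_l+\Lambda_j$ meets $B([x],u_j/\kappa+2\delta_j)$. There are $2^J$ possible values of $[x]$ modulo $\Lambda_j$. So (i) fails with probability at most $2^Je^{-2d^2}$.

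*A single test set.* The points of $E_{<j}$ are at mutual distances greater than $u_j$. If $\kappa=2$, a ball of radius $u_j/\kappa$ contains at most one of them. If $p=2$ and $\kappa\ge\sqrt2$, the vectors from the center of such a ball to the greedy points inside it have pairwise negative inner products. There are at most $d+1$ such vectors in $\mathbb R^d$ [15].

If (i) holds, it follows from (4.3) that a ball of radius $u_j/\kappa=(1+\eta)r_j$ contains at most
$$
1+6d^2J+(d+1)\le d^4
$$
points of $P_{j,l}\cup E_{<j}$. By Lemma 4.2, (4.4) and the definition of $\eta$, we then have $\mathrm{vol}(W_l(K))\ge v_j/2$ for every test set $K$ and every $l$.

The set $W_l(K)$ is determined by $y_1,\dots,y_{l-1}$, and it maps injectively into $\mathbb R^d/\Lambda_j$. Given these shifts, $y_l+\Lambda_j$ therefore meets it with probability $\mathrm{vol}(W_l(K))/\det\Lambda_j$. If (i) holds and $K$ is missed, then for each $l$ the set $W_l(K)$ has volume at least $v_j/2$ and is not met. Conditioning successively and using (4.2), we obtain
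$$
\Pr\big(\text{(i) holds and }K\text{ is missed}\big)\le\Big(1-\frac{v_j}{2\det\Lambda_j}\Big)^{N_j}\le e^{-d^2/2}.\tag{4.5}
$$

*All test sets.* Call $K(w,\sigma)$ *far* if $\mathrm{dist}(w,E_j')>2u_j$, and *near* otherwise. For a far test set, $E_{<j}$ can be dropped from the definition of $W_l$, by (4.3). Thus two far test sets that differ by a translation in $\Lambda_{j-J}$ are either both missed or both not missed. There are at most $3^d4^J$ translation classes. By (4.5), the probability that (i) holds and some far test set is missed is at most $3^d4^Je^{-d^2/2}$.

By (4.1), there are at most $3^d2^J|E_j'|$ near test sets. By (4.5) and Markov's inequality, the probability that (i) holds and more than $|E_j'|/(2J)$ of them are missed is at most $2J\,3^d2^Je^{-d^2/2}$.

Since $J=O(d\log d)$, the three failure probabilities have sum less than 1 when $d$ exceeds an absolute constant. ∎

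**Lemma 4.5.** *Let $\gamma=1-(k+1)/d$. With the shifts of Lemma 4.4, $|E_j|=O(2^{\gamma j})$.*

*Proof.* Call $z\in E_j$ *ordinary* if at most $k$ of its coordinates lie outside the interval $(2u_j,1-2u_j)$, which is empty when $u_j\ge1/4$.

A point that is not ordinary has $k+1$ coordinates within $2u_j$ of $\{0,1\}$. The set of such points of $\mathscr X$ is covered by $O(u_j^{-(d-k-1)})$ cubes of side $u_j/d$. Each of these cubes contains at most one greedy point. So $E_j$ has at most $c\,2^{\gamma j}$ points that are not ordinary, with $c$ independent of $j$.

Let $z$ be ordinary. As $k<d$, we have $u_j<1/4$. Choose a set $S$ of $k$ coordinates containing all those outside $(2u_j,1-2u_j)$. For $i\in S$ put $\sigma_i=1$ if $z_i\le1/2$, and $\sigma_i=-1$ otherwise. For $i\notin S$ put $\sigma_i=0$. Let $w=[z+2\delta_j\sigma]$, so that $\|w-z\|\le(2d+1)\delta_j$.

We claim that $K=K(w,\sigma)$ is missed. Otherwise take $y\in(y_l+\Lambda_j)\cap W_l(K)$ and put $x=[y]$. Then $x\in C_{j,l}$, and its distance from $P_{j,l}\cup E_{<j}$ exceeds $s_j$. The coordinates of $x$ satisfy
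$$
0\le\sigma_i(x_i-z_i)\le u_j+4\delta_j<\tfrac12\quad(i\in S),\qquad|x_i-z_i|\le u_j+2\delta_j<2u_j\quad(i\notin S).
$$
Hence $x\in\mathscr X$, and $x$ was appended in step 2. But
$$
\|x-z\|\le u_j+(2d+2)\delta_j\le(1+1/d)u_j,
$$
so $z$ could not have been appended in step 3. This proves the claim.

Distinct points $z$ are more than $u_j$ apart, so they give distinct centers $w$. Lemma 4.4(ii) now yields
$$
|E_j|\le c\,2^{\gamma j}+\frac1{2J}\sum_{i\ge0,\ j-J<i<j}|E_i| .
$$
Since $\gamma\ge0$, induction gives $|E_j|\le2c\,2^{\gamma j}$. ∎

### 4.4 Proof of Theorem 1.3

Let $n\ge2$, and suppose that $x_n$ is appended at level $j$. By Lemma 4.3, $j\ge1$ and
$$
h(X_n)\le(1+2/d)\,2^{1/d}u_j,\qquad q(X_n)\ge s_j/2.\tag{4.6}
$$

*Mesh-ratio.* By (4.6),
$$
\mathsf{MR}(X_n)\le\frac{2\,(1+2/d)\,2^{1/d}}{\kappa^{-1}(1+\eta)^{-1}-d^{-3}}\le2\kappa+C\sqrt{(\log d)/d}.
$$

*Fill distance.* By Theorem 4.1 and scaling, if $\Lambda'$ is any translate of $\Lambda_i$ with $i\ge0$, and $R\subset\mathscr X$ is an axis-parallel box, then
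$$
|\Lambda'\cap R|=\frac{\mathrm{vol}(R)}{\det\Lambda_i}+O\big((i+1)^{d-1}\big).\tag{4.7}
$$
Using (4.2), (4.7), Lemma 4.5 and $v_i=2^{j-i}v_j$, we get, as $j\to\infty$,
$$
n\le\sum_{i=0}^j\big(|C_i\cap\mathscr X|+|E_i|\big)\le(2+o(1))\frac{d^2+1}{v_j}.
$$
Together with (4.6), this gives
$$
\limsup_{n\to\infty}nV_d\,h(X_n)^d\le4e^2(d^2+1)\,2^k\le30\,d^2\,2^k.
$$

*Discrepancy.* For a finite set $Y\subset\mathscr X$ put $\mathrm{disc}(Y)=|Y|\,D(Y)$, with $\mathrm{disc}(\emptyset)=0$. This quantity is subadditive over disjoint unions, and it changes by at most 1 when a point is added or removed. Applying (4.7) to $[0,y]$ and to $\mathscr X$ gives
$$
\mathrm{disc}(\Lambda'\cap\mathscr X)=O\big((i+1)^{d-1}\big)\tag{4.8}
$$
for every translate $\Lambda'$ of $\Lambda_i$, $i\ge0$.

We now specify the order in step 2. The levels $j<J$ contain finitely many points, which are listed arbitrarily. For $j\ge J$, the set $G_j\subset\Lambda_{j+J}$ is a union of at most $4^J$ cosets of $\Lambda_{j-J}$. Here $\Lambda_{j-J}=2^{-m}\Lambda_0$ for some $0\le m\le j$. We list these cosets one after another, each in van der Corput order, as follows.

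Split the coset into $2^d$ cosets of $2^{-(m-1)}\Lambda_0$, split each of these in the same way, and continue down to cosets of $\Lambda_0$. This gives a $2^d$-ary tree of depth $m$. Each leaf contains at most one point of $\mathscr X$, because $5u_0>\mathrm{diam}\,\mathscr X$. List the leaves in depth-first order. Every initial segment of this list is a disjoint union of at most $2^d(m+1)$ nodes of the tree.

By (4.8), the whole of $G_j\cap\mathscr X$ has $\mathrm{disc}=O(j^{d-1})$, and every initial segment of it has $\mathrm{disc}=O(j^d)$. Step 2 follows this order and skips the points within distance $s_j$ of $E_{<j}$. By (4.3) and (4.1), it skips at most $2^J|E_j'|$ points.

Summing over the completed levels and the current one, and using Lemma 4.5 for the greedy and the skipped points, we obtain
$$
nD(X_n)=O\Big(j^d+\sum_{i=0}^j2^{\gamma i}\Big)=O\big(j^d+2^{\gamma j}\big).
$$
Finally, $nV_d\,h(X_n)^d\ge1$ and (4.6) imply $2^j=O(n)$. Hence $nD(X_n)=O(\log^dn+n^{\gamma})$, as required. ∎

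The same ordering shows that the exponent in Theorem 1.1 is sharp for $p=\infty$. Start at the center of the cube, and fill the grids $2^{-m}\mathbb Z^d\cap\mathscr X$, $m=1,2,\dots$, in turn, listing each new coset in van der Corput order. While the $m$-th grid is being filled, $h(X_n)\le2^{-m}\le2q(X_n)$, so the uniformity constant is 2. The points of a translate of $2^{-i}\mathbb Z^d$ in $\mathscr X$ have $\mathrm{disc}=O(2^{i(d-1)})$. Summing over $i\le m$ gives $D(X_n)=O(n^{-1/d})$.
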